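# On the number of lifting variables in semidefinite representations of trace functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many additional variables are needed to represent trace $f(X)$, for $m\times m$ symmetric matrices $X$, by a linear matrix inequality of size polynomial in $m$. Sagnol's construction uses of the order of $m^2$ of them. We show that there are at least three different regimes. For a continuous convex function on a compact interval, no additional variable is needed if and only if $f$ is rational and operator convex. Without operator convexity, even approximate representations with no additional variable have exponential size. If $f$ is algebraic and operator convex on $(-1,1)$, and the spectrum of $X$ stays at distance at least $1/m$ from the endpoints, then $m+2$ scalar variables suffice for all large $m$. This is optimal up to a logarithmic factor unless $f$ is rational. Finally, for $f(x)=|x|^p$ with $p\ge1$, $p\neq2$, the number $m^2$ is optimal up to a polylogarithmic factor, even if $f$ is only approximated within a constant factor.

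**Keywords:** semidefinite representability, lifting variables, operator convex functions, nuclear norm, optimal experimental designs

**AMS Classification:** 90C22, 47A63, 62K05

## 1 Introduction

This article is concerned with the cost of expressing a convex trace function by linear matrix inequalities (LMI). Let $\mathbb S_m^J$ be the set of real symmetric $m\times m$ matrices with spectrum in an interval $J$. A function $f:J\to\mathbb R$ acts on $X\in\mathbb S_m^J$ through its eigenvalues, and $\operatorname{trace}f(X)$ is convex whenever $f$ is.

Suppose that $f$ has a semidefinite representation (SDR). The general method of Ben-Tal and Nemirovski [2] gives an SDR of $\operatorname{trace}f(X)$ with $O(m^3)$ additional variables, which we call *lifting variables*. Sagnol [13] reduced this number to $O(m^2)$, by turning each scalar variable of the SDR of $f$ into a symmetric matrix, and he observed large savings in computation time. The later constructions for matrix powers [5, 9, 18] also use matrix variables.

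Lifting variables can sometimes be avoided, at the price of a very large LMI. For the nuclear norm ball, Saunderson, Parrilo and Willsky [15] showed that the smallest LMI without lifting has exponential size. Sanyal and Saunderson [14] obtained results of the same kind for spectral polyhedra. General lower bounds on lifts, such as those in [4, 11], concern mainly the size of the LMI. To our knowledge, it has remained unknown whether an SDR of polynomial size really needs matrix variables. The number of variables matters because it is the order of the Newton system in an interior point method.

We shall see that the answer depends on *operator* convexity, although the function to be represented is scalar valued. For exact representations of polynomial size, our results are as follows.

| Function $f$ | Spectrum of $X$ | Least number of lifting variables |
|---|---|---|
| rational, operator convex on $(-1,1)$ | $[-1+\frac1m,1-\frac1m]$ | $0$ |
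| algebraic, not rational, operator convex on $(-1,1)$ | $[-1+\frac1m,1-\frac1m]$ | between $c\,m/\log m$ and $m+2$, for large $m$ |
| $\lvert x\rvert^p$, with $p\ge1$ rational, $p\ne2$ | $[-1,1]$ | between $c\,m^2/\log^{a}m$ and $O(m^2)$, for large $m$ |

Here $c$ and $a$ are positive constants that depend on $f$.

Theorem 3.1 characterizes the operator convex functions: they are exactly those whose trace can be approximated by LMIs of subexponential size without lifting. Theorem 4.3 gives the representation with $m+2$ variables. Theorem 5.3 shows that Sagnol's construction is nearly optimal for $|x|^p$. In particular, an SDR of the nuclear norm with size $r$ and $N$ lifting variables must satisfy
$$N+m\ \ge\ c\,m^2/\log(mr).$$
For smooth, strongly convex functions that are not operator convex, we prove that lifting is necessary, but we do not determine the number of variables (Remark 5.5).

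The motivation in [13] came from optimal experimental design, where one optimizes $\operatorname{trace}(\sum_{i=1}^sw_iM_i)^p$ over a vector of weights $\mathbf w$. For rational $p\in(-1,1)\setminus\{0\}$, and information matrices with spectrum in $[1/m,1]$, we obtain an exact semidefinite program with $s+m+3$ variables (Corollary 4.6). This is a result on complexity. Our LMIs are large and badly scaled, and we claim no practical speed-up.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $I$ for an identity matrix. We assume throughout that $m\ge2$.

**Definition 2.1** (SDR, size, lifting variables). Let $F$ be a convex function on a convex set $D\subset\mathbb S_m$. An *SDR of $F$ with size $r$ and $N$ lifting variables* is an affine map $L:\mathbb S_m\times\mathbb R\times\mathbb R^N\to\mathbb S_r$ such that
$$X\in D\ \text{ and }\ F(X)\le t\iff\exists\,\mathbf y\in\mathbb R^N:\ L(X,t,\mathbf y)\succeq0 .$$

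Several LMIs are combined into one by a direct sum. Restricting the spectrum of $X$ to a compact interval adds $2m$ to the size and no variable. We often write an LMI as the nonnegativity of a quadratic form whose coefficients are affine in the variables.

A continuous function $f$ is *operator convex* on $J$ if
$$f\big(\tfrac12(Y_1+Y_2)\big)\preceq\tfrac12\big(f(Y_1)+f(Y_2)\big)$$
for all $d$ and all $Y_1,Y_2\in\mathbb S_d^J$. On $(-1,1)$, such a function has the form [3, Theorem V.4.6]
$$f(x)=f(0)+f'(0)x+\int_{-1}^1\psi_\lambda(x)\,d\mu(\lambda),\qquad\psi_\lambda(x):=\frac{x^2}{1-\lambda x},\tag{1}$$
where $\mu$ is a finite positive measure. Hence $f$ is analytic in the open unit disc, and it is rational if and only if $\mu$ has finite support. We call $f$ *algebraic* if $P(x,f(x))\equiv0$ for some nonzero polynomial $P$.

Let $\phi(x)=a+bx+\sum_{j=1}^K\mu_j\psi_{\lambda_j}(x)$ with $\mu_j>0$, and assume that $I-\lambda_jX\succ0$ for all $j$. Minimizing over the matrices $V_j\in\mathbb R^{m\times m}$ shows that $\operatorname{trace}\phi(X)\le t$ if and only if
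$$(t-am-b\operatorname{trace}X)\,v_0^2+\sum_j\mu_j\operatorname{trace}\big(V_j^T(I-\lambda_jX)V_j-2v_0XV_j\big)\ge0\quad\text{for all }v_0,V_j.\tag{2}$$
This familiar Schur complement is an LMI of size $Km^2+1$ with no lifting variable.

Section 5 uses two probabilistic results.

* *Concentration* [12, Theorem 5.17]. Let $U$ be uniform in $SO(m)$, $m\ge3$, and let $\varphi$ be $b$-Lipschitz for $\|\cdot\|_F$. Then, for an absolute constant $c>0$,
$$\mathbb P\big(|\varphi(U)-\mathbb E\varphi|\ge s\big)\le2e^{-cms^2/b^2}.\tag{3}$$
* *Matrix tail bounds* [17, Theorems 1.2 and 1.4]. Let $M_j\in\mathbb S_r$ be independent and centered, with $\|\sum\mathbb EM_j^2\|\le v$. If $\|M_j\|\le b$ for all $j$, then
$$\mathbb P\Big(\Big\|\sum M_j\Big\|\ge s\Big)\le2r\exp\Big(\frac{-s^2/2}{v+bs/3}\Big).\tag{4}$$
If each $M_j$ is a Gaussian multiple of a fixed matrix, then (4) holds with $b=0$.

## 3 Representations without lifting variables

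In this section we show that operator convexity is the only way to avoid lifting. The proof replaces a vector of low energy by a polynomial of degree $O(\log r)$. This idea is related to the low degree approximations of Lee, Raghavendra and Steurer [10].

**Theorem 3.1.** *Let $f$ be continuous and convex on a compact interval $J$. Call $F$ an $\epsilon$-approximation if $|F(X)-\operatorname{trace}f(X)|\le\epsilon m$ on $\mathbb S_m^J$.*

*(i) If $f$ is operator convex, then for every $\epsilon>0$ some $\epsilon$-approximation has an SDR of size $O(m^2)$ with no lifting variable. The implied constant depends on $f$ and $\epsilon$.*

*(ii) Otherwise, there exist $\epsilon,c>0$ such that, for all $m$, every SDR of an $\epsilon$-approximation with no lifting variable has size at least $\frac12e^{cm}$.*

*Proof.* (i) We may take $J=[-1,1]$. Approximate $f(x)$ uniformly by $f(\rho x)$ with $\rho<1$, discretize the integral (1), and use (2).

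(ii) Choose $Y_1,Y_2\in\mathbb S_d^J$ and a unit vector $\xi$ such that, with $Z=\frac12(Y_1+Y_2)$,
$$D:=f(Z)-\tfrac12\big(f(Y_1)+f(Y_2)\big)\quad\text{satisfies}\quad\Delta:=\xi^TD\xi>0 .$$
We may assume that $Z$ is diagonal. Set $\epsilon=\Delta/4$, and let $L(X,t)$ be an SDR of size $r$ of an $\epsilon$-approximation. For $x\in J^m$, define
$$\bar f(x)=\frac1m\sum_if(x_i),\qquad A(x)=L\big(\operatorname{Diag}(x),m(\bar f(x)+\epsilon)\big)=L_0+\sum_ix_iL_i+\bar f(x)\,T.$$
Then $A(x)\succeq0$. Moreover $T\succeq0$, because $t$ can be arbitrarily large.

*An inequality on a tensor power.* Write $B^{(i)}$ for the matrix $B$ acting on the $i$th factor of an $m$-fold tensor product. Let $Y=Y_1\oplus Y_2$. The matrices $Y^{(i)}$ commute, so that
$$I\otimes L_0+\sum_i\Big(Y^{(i)}\otimes L_i+\frac1mf(Y)^{(i)}\otimes T\Big)\succeq0 .$$
Denote by $\hat A$ the same expression with $Z$ in place of $Y$. Compressing each of the $m$ factors by the isometry $v\mapsto(v,v)/\sqrt2$ gives $\hat A\succeq\frac1m\sum_iD^{(i)}\otimes T$. Therefore
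$$\hat H:=\hat A-\Delta\,I\otimes T\ \succeq\ \frac1m\sum_i(D-\Delta I)^{(i)}\otimes T.\tag{5}$$
The matrix $\hat H$ is block diagonal. Its blocks are $H(z)=A(z)-\Delta T$, where $z$ runs through the $d^m$ sequences of diagonal entries of $Z$.

*Normalization.* Let $\bar A$ be the average of the matrices $A(z)$. Shift all coordinates of $z$ cyclically through the $d$ diagonal positions. The $d$ resulting matrices add up to $d\bar A$, so $A(z)\preceq d\bar A$. After restricting to the range of $\bar A+T$ and applying a congruence, we may assume that $\bar A+T=I$. Then $H(z)\preceq dI$ and $0\preceq T\preceq I$.

There is an $\eta>0$, depending only on $f$, such that each $H(z)$ has an eigenvalue below $-\eta$. Indeed, suppose that $H(z)+\eta(\bar A+T)\succeq0$. Dividing by $1+\eta$ gives $L(\operatorname{Diag}(x'),m\tau)\succeq0$, where
$$\|x'-z\|_\infty=O(\eta),\qquad\tau=\bar f(z)-\tfrac34\Delta+O(\eta).$$
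Feasibility requires $\tau\ge\bar f(x')-\Delta/4$. For small $\eta$ this contradicts the uniform continuity of $f$.

*A test vector of low degree.* For some integer $k=O(\log2r)$ and all $z$, we have
$$\operatorname{trace}\Big[\big(H(z)+\tfrac\eta2I\big)\big(dI-H(z)\big)^{2k}\Big]\le r\big(d+\tfrac\eta2\big)^{2k+1}-\tfrac\eta2(d+\eta)^{2k}\le0 .$$
Let $\Xi$ be the nonzero matrix $(dI-\hat H)^k(\xi^{\otimes m}\otimes I)$, scaled so that $\|\Xi\|_F=1$. Averaging the last inequality over $z$, with the squared entries of $\xi^{\otimes m}$ as weights, gives $\langle\Xi,\hat H\Xi\rangle\le-\eta/2$.

Let $\Pi_i=(I-\xi\xi^T)^{(i)}\otimes I$. Each term of $\hat H$ acts on at most one of the $m$ factors. So $\Xi$ is a sum of terms in which at least $m-k$ factors equal $\xi$, and hence $\sum_i\|\Pi_i\Xi\|_F^2\le k$. Since $\xi^T(D-\Delta I)\xi=0$, we also have
$$\big|\big\langle\Xi,\big((D-\Delta I)^{(i)}\otimes T\big)\Xi\big\rangle\big|\le2\|D-\Delta I\|\,\|\Pi_i\Xi\|_F .$$
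Now (5) and the Cauchy–Schwarz inequality yield $\eta/2\le2\|D-\Delta I\|\sqrt{k/m}$. Thus $\log2r\ge cm$. $\square$

## 4 Semidefinite representation with $m+2$ lifting variables

Throughout this section $f$ is algebraic and operator convex on $(-1,1)$, and $J_m=[-1+1/m,1-1/m]$. Implied constants depend only on $f$, and $m$ is large.

The construction starts with a quadrature of (1), as in [6]. The remaining error is an extremely small algebraic function. We encode its values on the spectrum by $m$ scalars, and absorb it into the curvature of one quadrature term. The use of curvature to absorb perturbations is in the spirit of Helton and Nie [8]. The difficulty here is to do it without storing intermediate results in lifting variables.

Let $\Omega$ be the set of pairs $\omega=(X,\mathbf y)$ with $X\in\mathbb S_m^{J_m}$ and $\mathbf y\in[-\frac12,\frac12]^m$. We use the classical linear realizations of rational functions (see e.g. [7]), together with bounds on their norms. A matrix valued function on $\Omega$ is *tame* if it can be written as
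$$E(\omega)=C\,G(\omega)^{-1}D,$$
where $G$ is affine, all dimensions are $m^{O(1)}$, and the norms of $C$, $D$, the coefficients of $G$, and $G(\omega)^{-1}$ are $m^{O(m)}$. By the resolvent identity, a tame function is Lipschitz on $\Omega$ with constant $m^{O(m)}$.

Affine functions with coefficients of norm $m^{O(m)}$ are tame. Tameness is preserved by a bounded number of rounds of the following operations:

* direct sums of polynomially many functions, and multiplication by constant matrices of norm $m^{O(m)}$; these give sums, traces, block matrices and Kronecker products with constants;
* the product of two functions;
* inversion, provided that the inverse has norm $m^{O(m)}$ on $\Omega$.

For an affine function $E$, a product and an inverse, take respectively a corner of the inverse of
$$\begin{pmatrix}I&-E\\0&I\end{pmatrix},\qquad\begin{pmatrix}G_1&-D_1C_2\\0&G_2\end{pmatrix},\qquad\begin{pmatrix}G&D\\-C&0\end{pmatrix}.$$

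The next lemma shows that a single variable $\sigma$ lets an LMI evaluate any tame function.

**Lemma 4.1.** *Fix $\lambda\in[-1,1]$, and put $Z=X\oplus\operatorname{Diag}(\mathbf y)$ and $g=\sigma-\operatorname{trace}\psi_\lambda(Z)$. For every tame scalar function $E$, there is an LMI of size $m^{O(1)}$ in the variables $(\omega,\sigma,s)$ such that, for $\omega\in\Omega$:*

*(i) the LMI holds if $g=0$ and $s=E(\omega)$;*

*(ii) the LMI implies $g\ge0$ and $|s-E(\omega)|\le m^{O(m)}g$.*

*Proof.* Write $E=c^TG^{-1}b$, with $\|G^{-1}\|\le B=m^{O(m)}$. For $v=(v_0,u,u')$, set $e=Gu-v_0b$ and $e'=G^Tu'-v_0c$. The form
$$Q(v):=v_0(c^Tu+b^Tu')-u'^TGu-sv_0^2=(E-s)v_0^2-e'^TG^{-1}e\tag{6}$$
is affine in $(\omega,s)$. We construct a second form that dominates its last term.

Let $\Theta=(I-\lambda Z)^{-1}Z$, and note that $\frac1mI\preceq I-\lambda Z\preceq2I$. For a scalar $w$ and a square matrix $V$, the form
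$$\pi(w,V):=\sigma w^2-2w\operatorname{trace}ZV+\operatorname{trace}V^T(I-\lambda Z)V=gw^2+\big\|(I-\lambda Z)^{1/2}(V-w\Theta)\big\|_F^2$$
is affine in $(\omega,\sigma)$.

Since $G$ is affine, there is a constant linear map $\Gamma_0$ with $(e,e')=\Gamma_0\big(v,(v_aZ)_a\big)$, where $a$ indexes the coordinates of $v$. Introduce one matrix $U_a$ for each of these coordinates, and collect $v$ and all entries of the $U_a$ in a vector $\mathbf w$. There is a constant linear map $\Gamma$, of norm $m^{O(m)}$, such that
$$\Gamma\big(\mathbf w,(w_j\Theta)_j\big)=\Big(\Gamma_0\big(v,(U_a)_a\big),\ 2\|\Gamma_0\|\,\big(U_a+\lambda\Theta U_a-v_a\Theta\big)_a\Big).$$
We have $U_a+\lambda\Theta U_a-v_a\Theta=(I-\lambda Z)^{-1}(U_a-v_aZ)$, and the Frobenius norm of this matrix is at least $\frac12\|U_a-v_aZ\|_F$. Hence
$$\|(e,e')\|^2\le2\big\|\Gamma\big(\mathbf w,(w_j\Theta)_j\big)\big\|^2.\tag{7}$$
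Finally introduce one matrix $V_j$ for each coordinate of $\mathbf w$, and define
$$\Pi(\mathbf w,V)=2\big\|\Gamma\big(\mathbf w,(V_j)_j\big)\big\|^2+2m\|\Gamma\|^2\sum_j\pi(w_j,V_j).$$
The LMI states that both forms $B\,\Pi\pm Q$ are nonnegative. Note that $\mathbf w$ and $V$ are arguments of these forms, and not lifting variables.

If $g=0$, then $m\,\pi(w_j,V_j)\ge\|V_j-w_j\Theta\|_F^2$. Together with (7), this gives
$$\Pi\ge\big\|\Gamma\big(\mathbf w,(w_j\Theta)_j\big)\big\|^2\ge\|e\|\,\|e'\|.$$
So (i) follows from (6).

For (ii), take $v=(1,G^{-1}b,G^{-T}c)$, $U_a=v_aZ$ and $V_j=w_j\Theta$. Then $Q=E-s$ and $\Pi=2m\|\Gamma\|^2\|\mathbf w\|^2g$, where $1\le\|\mathbf w\|\le m^{O(m)}$. $\square$

We next describe the quadrature error. Put
$$\theta=e^{-m^2},\qquad R=1-\frac1{2m},\qquad\mathbb D=\{x\in\mathbb C:|x|\le R\}.$$
The property of $\theta$ that we need is $\theta\,m^{O(m)}\to0$.

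**Lemma 4.2.** *If $f$ is not rational, then on $\mathbb D$ we have*
$$f=\phi_0+\mu_1\psi_\lambda+\theta\,(h+\delta z),\qquad z=\theta\sum_{k=0}^dh_kz^k,\tag{8}$$
*where $d=O(1)$, all functions are real on the real axis, and:*

* *$\phi_0$ is of the form (1) with $m^{O(1)}$ atoms, $\lambda\in[-1,1]$, and $m^{-O(1)}\le\mu_1=O(1)$;*
* *$h$ and $\delta$ are polynomials of bounded degree with bounded coefficients;*
* *$z$ is analytic on $\mathbb D$ and $|z|\le\theta$;*
* *the $h_k$ are rational functions of degree $m^{O(1)}$, with $|h_k|\le m^{O(1)}$ on $\mathbb D$.*

The proof is given in the appendix. We can now state the main result of this section.

**Theorem 4.3.** *Let $f$ be algebraic and operator convex on $(-1,1)$. For all large $m$, the function $\operatorname{trace}f(X)$ on $\mathbb S_m^{J_m}$ has an SDR of size $m^{O(1)}$ with at most $m+2$ lifting variables.*

*Proof.* By (2) we may assume that $f$ is not rational. We use the notation of Lemma 4.2.

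*Encoding $z$ on the spectrum.* Let $\chi$ be the characteristic polynomial of $X$. Let $M$ be the matrix of multiplication by $x$ in $\mathbb R[x]/(\chi)$, in the basis $1,x,\dots,x^{m-1}$. For an analytic function $u$, the vector $u(M)e_1$ lists the coefficients of the Hermite interpolant of $u$ at the eigenvalues of $X$.

Put $R'=1-\frac3{4m}$. By Cauchy's formula, a divided difference of $u$ at $j$ points of $J_m$ is at most $(4m)^j\max_{|x|\le R'}|u|$ in absolute value. Applying Newton's interpolation formula to $u,xu,\dots,x^{m-1}u$, we obtain
$$\|u(M)\|\le m^{O(m)}\max_{|x|\le R'}|u|.\tag{9}$$
Hence $\mathbf y^*:=z(M)e_1$ lies in $[-\frac12,\frac12]^m$. With $p_{\mathbf y}(x)=\sum_jy_jx^{j-1}$, define
$$\Psi(X,\mathbf y)=\sum_{k=0}^dh_k(M)\,p_{\mathbf y}(M)^ke_1 .$$
We have $p_{\mathbf y^*}(X)=z(X)$ and $p_{\mathbf y^*}(M)=z(M)$. By (8), $\mathbf y^*=\theta\,\Psi(X,\mathbf y^*)$.

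*The map $\Psi$ is tame.* The powers $X^j$, $j\le m$, are blocks of $(I-S\otimes X)^{-1}$, where $S$ is a nilpotent shift. So they are tame. Newton's identities express the coefficients of $\chi$ as the solution of a triangular system, with diagonal $1,\dots,m$ and other entries $\pm\operatorname{trace}X^j$. The inverse of this system has norm $m^{O(m)}$, so $M$ is tame. By (9), the powers $M^j$, $j\le m$, are tame as well, and so is $p_{\mathbf y}(M)$.

It remains to treat $h_k(M)$. The Taylor coefficients of $h_k(Rx)$ form a vector $b\in\ell^2$ of norm $m^{O(1)}$. Since $h_k$ is rational, the backward shifts of $b$ span a space of dimension $m^{O(1)}$. On this space let $A$ be the backward shift, and let $c^T$ be the first coordinate. Then $\|A\|\le1$, $\|c\|\le1$, and
$$h_k(M)=(c^T\otimes I)\,(I-A\otimes M/R)^{-1}(b\otimes I).$$
By (9), the inverse has norm at most $m^{O(m)}\sum_j(R'/R)^j=m^{O(m)}$. So $\Psi$ is tame.

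*The representation.* The function
$$E(X,\mathbf y)=\operatorname{trace}\big(h(X)+\delta(X)p_{\mathbf y}(X)\big)-\mu_1\sum_{j=1}^m\frac{y_j\,\Psi_j(X,\mathbf y)}{1-\lambda y_j}$$
is tame. Let $Z^*=X\oplus\operatorname{Diag}(\mathbf y^*)$. From (8) and $\mathbf y^*=\theta\Psi(X,\mathbf y^*)$ we get
$$\operatorname{trace}f(X)=\operatorname{trace}\phi_0(X)+\mu_1\operatorname{trace}\psi_\lambda(Z^*)+\theta E(X,\mathbf y^*).\tag{10}$$
We take $\mathbf y,\sigma,s$ as lifting variables, and impose:

(a) $(X,\mathbf y)\in\Omega$;

(b) for each $j$, the LMI of Lemma 4.1 for $\Psi_j$, with $y_j/\theta$ in the place of $s$;

(c) the LMI of Lemma 4.1 for $E$;

(d) $\operatorname{trace}\phi_0(X)\le t-\mu_1\sigma-\theta s$, written as in (2).

The total size is $m^{O(1)}$. If $\operatorname{trace}f(X)\le t$, then by (10) these constraints hold with $\mathbf y=\mathbf y^*$, $\sigma=\operatorname{trace}\psi_\lambda(Z^*)$ and $s=E(X,\mathbf y^*)$.

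Conversely, assume (a)–(d). By (b), we have $g\ge0$ and $\|\mathbf y-\theta\Psi(X,\mathbf y)\|\le\theta m^{O(m)}g$. For large $m$ the map $\theta\Psi(X,\cdot)$ is $\frac12$-Lipschitz, so that
$$\|\mathbf y-\mathbf y^*\|\le\theta\,m^{O(m)}g .$$
Both $E$ and $\operatorname{trace}\psi_\lambda(Z)$ are $m^{O(m)}$-Lipschitz in $\mathbf y$. Using (c), we obtain
$$\mu_1\sigma+\theta s\ \ge\ \mu_1\operatorname{trace}\psi_\lambda(Z^*)+\theta E(X,\mathbf y^*)+\big(\mu_1-\theta\,m^{O(m)}\big)g .$$
The last term is nonnegative for large $m$. Now (d) and (10) give $\operatorname{trace}f(X)\le t$. $\square$

The number of variables in this theorem is nearly optimal. This follows from a degree argument of a standard type (cf. [4]).

**Proposition 4.4.** *Let $f$ be convex, analytic and algebraic on an open interval, and not rational. Every SDR of $\operatorname{trace}f(X)$ on $\mathbb S_m^J$, for a nondegenerate subinterval $J$, satisfies $(N+1)\log2r\ge cm$, where $c>0$ is an absolute constant.*

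*Proof.* Restrict to diagonal matrices. An LMI of size $r$ is equivalent to a system of polynomial inequalities of degree at most $r$. Eliminating $N$ existential quantifiers yields a formula whose polynomials have degree $(2r)^{O(N+1)}$, independently of the number of free variables [1, Theorem 14.16]. The graph $t=\sum_if(x_i)$ lies in the boundary of the set so described. By analyticity, one nonzero polynomial $q(x,t)$ of the formula vanishes on the whole graph.

Two branches $f_1,f_2$ of $f$ have a nonconstant difference. Otherwise $f$ would differ by a constant from the mean of its branches, which is rational. Analytic continuation in each variable shows that $q$ vanishes at $t=\sum_if_{j_i}(x_i)$ for all $j\in\{1,2\}^m$. These $2^m$ functions are distinct, so $\deg q\ge2^m$. $\square$

**Corollary 4.5.** *Let $f$ be continuous and convex on a compact interval $J$. Then $\operatorname{trace}f(X)$ has SDRs of polynomial size with no lifting variable if and only if $f$ is rational and operator convex.*

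*Proof.* Sufficiency is (2). Conversely, $f$ is operator convex by Theorem 3.1, and hence analytic in the interior of $J$. Being semialgebraic, it is algebraic. By Proposition 4.4 it is rational. $\square$

**Corollary 4.6.** *Fix a rational $p\in(-1,1)\setminus\{0\}$, and let $m$ be large. Consider the $\Phi_p$-optimal design problem with $s$ weights, under the additional constraint $\frac1mI\preceq\sum_iw_iM_i\preceq I$. It can be written exactly as a semidefinite program of size $s+m^{O(1)}$ with $s+m+3$ variables.*

*Proof.* The function $-x^p$ for $0<p<1$, and $x^p$ for $-1<p<0$, is operator convex on $(0,2)$ [3, Chapter V]. Translate it and apply Theorem 4.3. $\square$

## 5 Functions that need matrix variables

In this section $F$ is a convex function on $\mathbb S_m^{[-1,1]}$ such that
$$\operatorname{trace}|X|^p\le F(X)\le\kappa\operatorname{trace}|X|^p,\tag{11}$$
and $L$ is an SDR of $F$ with size $r$ and $N$ lifting variables. The letters $c,C$ denote positive constants that depend at most on $p$ and $\kappa$.

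Write $\Lambda(X,\mathbf y)=L(X,0,\mathbf y)-L(0,0,0)$, and call any matrix $\Lambda(X,\mathbf y)$ a *lift* of $X$. Let $\mathcal V$ be the space of traceless symmetric matrices, and let $d=\dim\mathcal V$. For $1\le k\le m/2$, let $W_k$ be a uniformly random symmetric matrix with $k$ eigenvalues $1$, $k$ eigenvalues $-1$, and all others zero. By irreducibility of $\mathcal V$, its second moment operator $H\mapsto\mathbb E\langle W_k,H\rangle W_k$ equals $2k/d$ times the identity.

We first show that the lifts are bounded on an event of probability $2^{-N-1}$. The volume argument goes back to Stein [16].

**Lemma 5.1.** *Let $W=\alpha W_k$ with $0<\alpha\le1$, and let $\tau\ge2\kappa k\alpha^p$. There are a matrix $\bar A=L(0,\tau,\bar{\mathbf y})\succeq0$ and an event of probability at least $2^{-N-1}$ on which $W$ has a lift $M(W)$ with $-\bar A\preceq M(W)\preceq3\bar A$.*

*Proof.* Choose a semialgebraic map $\mathbf y(\cdot)$ with $A(W):=L(W,\tau,\mathbf y(W))\succeq0$. The point $\mathbf z=\frac12(\mathbf y(W)+\mathbf y(-W))$ satisfies $L(0,\tau,\mathbf z)\succeq0$. Take a compact convex set $\mathcal Y\subset\{\mathbf y:L(0,\tau,\mathbf y)\succeq0\}$ that contains $\mathbf z$ with probability at least $\frac12$.

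For each $\mathbf z\in\mathcal Y$, the set $\frac12(\mathbf z+\mathcal Y)$ occupies a fraction at least $2^{-N}$ of $\mathcal Y$, with volume taken in the affine hull. By Fubini's theorem, some $\bar{\mathbf y}\in\mathcal Y$ satisfies $2\bar{\mathbf y}-\mathbf z\in\mathcal Y$ with probability at least $2^{-N-1}$. On this event $A(W)+A(-W)\preceq4\bar A$. Take $M(W)=A(W)-\bar A$. $\square$

**Lemma 5.2.** *Condition $W_k$ on an event of probability at least $2^{-N-1}$. Then all but $C(N+1)m/k$ eigenvalues of its second moment operator lie in $[k/d,4k/d]$.*

*Proof.* Let $P$ be an orthogonal projector of rank $q$ in $\mathcal V$, and let $\varphi=\|PW_k\|_F$. This is a $2$-Lipschitz function of the random rotation, and $\mathbb E\varphi^2=2kq/d$. Denote the conditional expectation by $\mathbb E'$. Integrating (3) gives $\mathbb E'(\varphi-\mathbb E\varphi)^2\le C(N+1)/m$ and $\operatorname{Var}\varphi\le C/m$. Therefore
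$$\Big|\sqrt{\mathbb E'\varphi^2}-\sqrt{2kq/d}\,\Big|\le C\sqrt{(N+1)/m}.$$
Apply this to the span of the eigenvectors with eigenvalue above $4k/d$, and then to the span of those with eigenvalue below $k/d$. $\square$

**Theorem 5.3.** *Let $p\ge1$, $p\ne2$, and $\kappa\ge1$. Every SDR of a function satisfying (11) has*
$$N+m\ \ge\ \frac{c\,m^2}{\log^a(mr)},\qquad a=\begin{cases}p/(2-p)&\text{if }p<2,\\[2pt]1+2p^2/(p-2)&\text{if }p>2.\end{cases}$$

*Proof.* We may assume that $m$ is large. Put $\ell=\log(mr)$. We shall apply Lemma 5.1 to one or two random matrices, with the same value $\tau=2\kappa k$. Let $\bar A$ be the average of the resulting matrices. After a congruence, $\bar A$ is an orthogonal projector. All the lifts $M(W)$ are then supported on its range and have norm at most $6$. From now on, each of these random matrices is conditioned on its event.

*A linear choice of lifts.* Let $W$ be one of these random matrices. Let $H_j$ be orthonormal eigenvectors of its second moment operator, with eigenvalues $\sigma_j^2\ge\sigma^2$, and let $\mathcal X_0$ be their span. Define a linear map on $\mathcal X_0$ by
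$$\Lambda_0(H_j)=\sigma_j^{-2}\,\mathbb E\big[\langle W,H_j\rangle M(W)\big].$$
Then $\Lambda_0(H)$ is a lift of $H$, supported on the range of $\bar A$. The random variables $\langle W,H_j\rangle/\sigma_j$ are orthonormal. Bessel's inequality, applied to $M(W)v$ for each vector $v$, gives
$$\sum_j\Lambda_0(H_j)^2\preceq36\,\sigma^{-2}I.\tag{12}$$
The left side is the same for every orthonormal basis of $\mathcal X_0$. If $\|\Lambda_0(H)\|\le b$, then $\bar A+\Lambda_0(H)/b\succeq0$, so $(H/b,\tau)$ is in the epigraph of $F$. Thus
$$\|\Lambda_0(H)\|\le b\ \Longrightarrow\ \operatorname{trace}|H|^p\le2\kappa k\,b^p.\tag{13}$$

*The case $p<2$.* Let $k=\lceil C_1(N+1)/m\rceil$, with $C_1$ a large constant. If $k>m/2$ we are done. Otherwise take $W=W_k$. By Lemma 5.2 we can choose $\sigma^2=k/d$ and $\dim\mathcal X_0\ge d/2$.

Let $G$ be a standard Gaussian vector of $\mathcal X_0$. It is a conditional expectation of a standard Gaussian vector of $\mathbb S_m$, so $\mathbb E\|G\|\le C\sqrt m$. By (4) and (12), there is an outcome with
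$$\|G\|_F^2\ge d/4,\qquad\|G\|\le C\sqrt m,\qquad\|\Lambda_0(G)\|\le C\sqrt{\ell d/k}.$$
For this outcome $\operatorname{trace}|G|^p\ge\|G\|_F^2\,\|G\|^{p-2}\ge c\,m^{1+p/2}$. Now (13) gives $m^{1-p/2}\le C\ell^{p/2}k^{1-p/2}$, that is, $k\ge c\,m\,\ell^{-a}$. This is the claim.

*The case $p>2$.* Set
$$n=\lceil(C_1\ell)^p\rceil,\qquad k=\lfloor m\,n^{-p/(p-2)}\rfloor,\qquad\alpha=\sqrt{nk/m},$$
where the large constant $C_1$ is fixed at the end. Suppose that $N+m<c_1m^2\ell^{-a}$. By taking $c_1$ small in terms of $C_1$, we ensure that $k\ge1$ and that $(N+1)\ell/k^2$ is as small as we wish. Note that $\alpha\le1$, $n\le m$ and $m\alpha^p\le k$.

Apply Lemma 5.1 to $W=W_k$ and to $\alpha W_{\lfloor m/2\rfloor}$. Construct $\Lambda_0$ from the second matrix, with
$$\sigma^2=\alpha^2\lfloor m/2\rfloor/d\ge nk/(3d).$$
By Lemma 5.2, there is a subspace $\mathcal X\subset\mathcal X_0$, of codimension $q\le C(N+1)m/k$ in $\mathcal V$, on which $\mathbb E\langle W,H\rangle^2\le\frac{4k}d\|H\|_F^2$. Let $P$ be the orthogonal projector onto $\mathcal X$.

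The two matrices
$$W-PW\qquad\text{and}\qquad\Lambda_0(PW)-M(W)$$
lie in fixed spaces of dimensions at most $q$ and $q+N$. The Frobenius norm of the first and the spectral norm of the second are $m^{O(1)}$, by (12). We can therefore partition the values of $W$ into $m^{O(q+N)}$ cells, in each of which both matrices vary by at most $1/m$ in these norms.

Draw $W$, and then draw $W'$ from the same law conditioned on the cell of $W$. The pair $(W,W')$ is exchangeable. Put $Y=P(W-W')$. Then $Y$ is centered, and by (12)
$$\|Y-(W-W')\|_F\le\frac1m,\qquad\|\Lambda_0(Y)\|\le13,\qquad\mathbb E\,\Lambda_0(Y)^2\preceq\frac{16k}d\cdot\frac{36}{\sigma^2}I\preceq\frac CnI.\tag{14}$$

The matrices $W$ and $W'$ are usually far apart. Indeed, $\|W-W'\|_F^2\le2k$ is equivalent to $\langle W,W'\rangle\ge k$. For fixed $W$ and an unconditioned $W'$, this has probability at most $2e^{-ckm}$, by (3). Summing over the cells, the probability for our pair is at most
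$$m^{O(q+N)}\,2^{N+2}\,e^{-ckm}\le\tfrac12,$$
because $(N+1)\ell/k^2$ is small. Hence $\mathbb E\|W-W'\|_F^2\ge k$.

Take $n$ independent pairs, and let $S=\sum_iY_i$ and $S'=\sum_i(W_i-W_i')$, where the index $i$ now labels the pairs. We have $\mathbb E\|S'\|_F^2\ge nk$ and $\|S'\|_F^2\le8n^2k$. So $\|S'\|_F^2\ge nk/2$ with probability at least $1/(16n)$. By (4) and (14), $\|\Lambda_0(S)\|\le C\ell$ with probability at least $1-1/(32m)$. Fix an outcome in both events.

The matrix $S'$ has rank at most $4nk$, and $\|S-S'\|_F\le1$. Hölder's inequality and (13) give
$$\sqrt{nk/2}\ \le\ (4nk)^{\frac12-\frac1p}\big(\operatorname{trace}|S'|^p\big)^{1/p}\ \le\ (4nk)^{\frac12-\frac1p}\big(C\ell\,k^{1/p}+1\big).$$
Thus $n^{1/p}\le C\ell$, where $C$ does not depend on $C_1$. This is a contradiction for $C_1>C$. $\square$

**Corollary 5.4.** *Let $f$ be convex on $J$. Assume that at some interior point $x_0$, and for some $p\ge1$ with $p\ne2$, the ratio*
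$$\frac{f(x_0+s)+f(x_0-s)-2f(x_0)}{|s|^p}$$
*stays between two positive constants as $s\to0$. Then SDRs of $\operatorname{trace}f(X)$ of polynomial size need $\Omega(m^2/\log^am)$ lifting variables. This applies to every $f$ that is not differentiable at an interior point, and to every nonaffine analytic $f$ whose second derivative vanishes at an interior point.*

*Proof.* For small $\eta>0$, a constant multiple of
$$\operatorname{trace}f(x_0I+\eta X)+\operatorname{trace}f(x_0I-\eta X)-2mf(x_0)$$
satisfies (11). It has an SDR of size $2r+2m$ with $2N+1$ lifting variables. $\square$

Whenever such a function $f$ has an SDR, Theorem 3.1 of [13] gives a representation of size $O(m)$ with $O(m^2)$ lifting variables. So the corollary is tight up to the logarithmic factor.

**Remark 5.5.** Two questions remain open. First, does *every* convex function that is not operator convex need $m^{2-o(1)}$ lifting variables at polynomial size? For $f(x)=x^{-2}$ on $[1,2]$, our results show only that at least one is needed. Second, can Theorem 4.3 be extended to the whole domain of $f$, for instance to $\operatorname{trace}X^{1/2}$ on the full positive semidefinite cone? Our proof uses the distance from the spectrum to the endpoints, through the accuracy of the quadrature.

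## References

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas. Lifting for simplicity: concise descriptions of convex sets. *SIAM Review*, 64:866–918, 2022.

[5] H. Fawzi and J. Saunderson. Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. *Linear Algebra and its Applications*, 513:240–263, 2017.

[6] H. Fawzi, J. Saunderson, and P. A. Parrilo. Semidefinite approximations of the matrix logarithm. *Foundations of Computational Mathematics*, 19:259–296, 2019.

[7] J. W. Helton, S. McCullough, and V. Vinnikov. Noncommutative convexity arises from linear matrix inequalities. *Journal of Functional Analysis*, 240:105–191, 2006.

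[8] J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Mathematical Programming*, 122:21–64, 2010.

[9] J. W. Helton, J. Nie, and J. S. Semko. Free semidefinite representation of matrix power functions. arXiv:1305.4289.

[10] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, pages 567–576, 2015.

[11] G. Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

[12] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[13] G. Sagnol. On the semidefinite representation of real functions applied to symmetric matrices. *Linear Algebra and its Applications*, 439:2829–2843, 2013.

[14] R. Sanyal and J. Saunderson. Spectral polyhedra. arXiv:2001.04361.

[15] J. Saunderson, P. A. Parrilo, and A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM Journal on Optimization*, 25:1314–1343, 2015.

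[16] S. Stein. The symmetry function in a convex body. *Pacific Journal of Mathematics*, 6:145–148, 1956.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[18] J. Wang. Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. arXiv:2206.05924.

## Appendix

*Proof of Lemma 4.2.* Let $K=m^4$. By Carathéodory's theorem, there is a positive measure on $[-1,1]$ with at most $K+1$ atoms whose moments up to order $K$ are those of $\mu$. Let $\phi$ be the function obtained by using this measure in (1). Since $\psi_\lambda(x)=\sum_{j\ge0}\lambda^jx^{j+2}$, we have on $\mathbb D$
$$|f-\phi|\le2\mu([-1,1])\,\frac{R^K}{1-R}=O\big(m\,e^{-m^3/2}\big)=O(\theta^3).$$
Both $|f|$ and $|\phi|$ are $O(m)$ on $\mathbb D$. Separating the heaviest atom gives $\phi=\phi_0+\mu_1\psi_\lambda$, with $\mu_1\ge\mu([-1,1])/(K+1)$.

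Let $P(x,w)$ be a nonzero real polynomial of least degree $d$ in $w$ such that $P(x,f(x))\equiv0$. The algebraic function $\partial_wP(x,f(x))$ is not identically zero, so it has finitely many zeros in the open unit disc. Write it as $\delta u$, where $\delta$ is the monic real polynomial with these zeros, counted with multiplicity. The function $1/u$ is analytic in the open disc and satisfies a fixed polynomial equation. Near the unit circle it is bounded by a constant divided by the modulus of the leading coefficient of that equation. By the maximum principle, $|u|\ge m^{-O(1)}$ on $\mathbb D$.

Hermite interpolation at the zeros of $\delta$ gives
$$f-\phi=\theta h+\delta\zeta,$$
where $h$ is a real polynomial of degree less than $\deg\delta$ and $\zeta$ is analytic. The zeros of $\delta$ do not depend on $m$. So Cauchy's estimates and the maximum principle show that the coefficients of $\theta h$, and the values of $\zeta$ on $\mathbb D$, are $O(\theta^3)$.

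Put $\phi_1=\phi+\theta h$ and $P_k=\partial_w^kP(x,\phi_1)/k!$. These are rational functions of degree $O(K)$, bounded by $m^{O(1)}$ on $\mathbb D$. Since $f-\phi_1=\delta\zeta$, the rational function $u_1=P_1/\delta$ differs from $u$ by at most $m^{O(1)}\theta^3$ on $\mathbb D$. Hence $|u_1|\ge m^{-O(1)}$ there. Taylor's formula gives $\sum_{k=0}^dP_k\delta^k\zeta^k=0$. Dividing by $\delta^2u_1$, we obtain
$$\zeta=a_0+\sum_{k=2}^da_k\zeta^k,\qquad a_k=-P_k\,\delta^{k-2}/u_1 .$$
The $a_k$ are rational of degree $O(K)$. For $k\ge2$ they are bounded by $m^{O(1)}$ on $\mathbb D$, and the equation then shows that $a_0=O(\theta^3)$ on $\mathbb D$. The lemma follows with
$$z=\zeta/\theta,\qquad h_0=a_0/\theta^2,\qquad h_1=0,\qquad h_k=\theta^{k-2}a_k\quad(k\ge2).\qquad\square$$
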